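# Prediction bounds for total variation regularized least squares at curved edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove an oracle inequality for the least squares estimator of an image with $n$ pixels, penalized by $\lambda$ times the isotropic total variation. Up to log-factors its stochastic term is $n^{-2/3}\lambda^{-1/3}$ per unit of total variation, and this order is exact. The proof combines interpolating vector fields with mock variables placed along level curves. It follows that the estimator adapts to curved edges. Up to log-factors, it attains the minimax rate $n^{-4/7}$ for images of bounded variational curvature, which include piecewise constant images with smooth edges, and its exact rate for cartoon images is $n^{-8/15}$. On both classes, total variation on the pixel graph cannot do better than $n^{-1/2}$.

## 1 Introduction

Total variation (TV) denoising was proposed by Rudin et al. [1992] as a way to remove noise from an image while keeping its edges. In one dimension this promise is well understood. The estimator is minimax over TV balls (Mammen and van de Geer [1997]), and it converges much faster when there are few jumps (Dalalyan et al. [2017], Guntuboyina et al. [2020]). The paper van de Geer and Ortelli [2019] explains such adaptation by two devices: a vector that interpolates the signs of the jumps, and "mock" variables that absorb part of the noise. We develop both devices in the plane, where a jump is a curve and its sign is a unit normal.

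Most statistical results for images concern the anisotropic penalty, the sum of absolute differences over neighbouring pixels. It attains up to log-factors the rate $n^{-1/2}$, which is minimax over TV balls (Hütter and Rigollet [2016], Sadhanala et al. [2016]). Chatterjee and Goswami [2021] obtain $n^{-3/4}$ for its constrained form when the image is constant on a few axis-parallel rectangles, and they identify a diagonal edge as an obstruction. The fast rates of Ortelli and van de Geer [2020] for mixed differences are also tied to the axes. Pointwise behaviour on the grid is studied by Zhang [2026] and by Chatterjee and Ghoshal [2026].

To our knowledge, no rate faster than $n^{-1/2}$ has been proved for a TV estimator of an image with a curved edge. This is also the rate of wavelet thresholding on such images, whereas methods built to follow directions reach $n^{-2/3}$ in the white noise model (Donoho [1999], Candès and Donoho [2004]). We show that the original, isotropic penalty lies strictly in between, and we find its exponents.

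Divide $\Omega:=(0,1)^2$ into $n=m^2\ge4$ equal square pixels, and let $Pu\in\mathbb R^n$ be the vector of pixel averages of a function $u$. We observe
$$Y=f^0+\epsilon,\qquad f^0=Pu^0,$$
where $\epsilon$ has independent standard Gaussian entries. Other noise levels follow by scaling. With $\|f\|^2:=\sum_i f_i^2/n$, the estimator is
$$\hat f:=P\hat u,\qquad \hat u\in\arg\min_{u\in BV}\Big\{\|Y-Pu\|^2+2\lambda\,\mathrm{TV}(u)\Big\}.\tag{1}$$
Here $\mathrm{TV}(u):=|Du|(\Omega)$, which for smooth $u$ is the integral of the Euclidean length of $\nabla u$. Equivalently, $\hat f$ is the least squares estimator on $\mathbb R^n$ penalized by the seminorm $\min\{\mathrm{TV}(u):Pu=f\}$. The penalty is thus the exact total variation, and not a finite difference approximation. Algorithms for problems of this type are given in De Castro et al. [2021].

Several ingredients have a history. An exact interpolating field is the source condition of Burger and Osher [2004], whose geometry under deterministic noise is studied in Chambolle et al. [2017]. Bounding the noise inside a curve by means of inscribed polygons goes back to Leighton and Shor [1989], and the comparison of flatness with length to Jones [1990]. The balance between length and noise behind our exponent also occurs in the random field Ising model (Ding and Wirth [2023], Otto et al. [2025]). The new element is a bound on the number of places where level curves can bend cheaply. It needs only the $L^2$-norm of the divergence of the field, and so it applies to every image.

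### 1.1 Organization of the paper

Section 2 introduces interpolating fields. Section 3 states the results and explains the idea. Section 4 constructs the mock variables, and Section 5 derives the oracle inequality. Sections 6 and 7 treat images of bounded curvature and cartoons. Section 8 concludes. The lower bound for the stochastic term is proved in Section 9.

### 1.2 Some notation

We identify $\mathbb R^n$ with the functions that are constant on pixels. Then $\|\cdot\|$ is the norm of $L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$, and $P$ is an orthogonal projection. The norms of $L^1$ and $L^\infty$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\bar u$ is the mean of $u$. We put $L:=\log n$. A *dyadic* number is an integer power of 2. The letters $c,C$ denote positive universal constants, and $C_M$ depends only on $M$.

We use the following standard facts (Ambrosio et al. [2000]). For $u\in BV$,
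$$\|u-\bar u\|\le C\,\mathrm{TV}(u),\qquad \|u-Pu\|_1\le C\,\mathrm{TV}(u)/m,\tag{2}$$
and there are $u_k\in C^\infty(\bar\Omega)$ with $\|u_k-u\|\to0$ and $\mathrm{TV}(u_k)\to\mathrm{TV}(u)$. A minimizer in (1) exists, and $\hat f$ is unique and 1-Lipschitz in $Y$. By convexity, the minimizers are characterized by
$$\langle Y-\hat f,u-\hat u\rangle\le\lambda\big(\mathrm{TV}(u)-\mathrm{TV}(\hat u)\big)\quad\text{for all }u\in BV.\tag{3}$$

## 2 Interpolating fields

**Definition 2.1** Let $\mathcal K$ be the set of $\kappa\in L^2(\Omega)$ such that $\langle\kappa,u\rangle\le\mathrm{TV}(u)$ for all $u\in BV$. The *excess* of $u$ with respect to $\kappa\in\mathcal K$ is
$$E_\kappa(u):=\mathrm{TV}(u)-\langle\kappa,u\rangle\ge0 .$$

By the Hahn–Banach theorem, $\kappa\in\mathcal K$ if and only if there is a measurable field $z:\Omega\to\mathbb R^2$ with $|z|\le1$ and $\langle\kappa,\varphi\rangle=\int_\Omega z\cdot\nabla\varphi$ for all smooth $\varphi$ on $\mathbb R^2$. After extension by zero this says $\kappa=-\operatorname{div}z$ on $\mathbb R^2$.

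In particular, let $z$ be Lipschitz with $|z|\le1$ and with zero normal component on $\partial\Omega$. Then $\kappa:=-\operatorname{div}z$ is in $\mathcal K$, and
$$E_\kappa(u)=\int_\Omega(1-z\cdot\nu_u)\,d|Du|,$$
where $\nu_u$ is the direction of $Du$. So the excess vanishes when $z$ interpolates the normals of the level curves of $u$. The quantity $\|\kappa\|^2$ plays the role of the effective sparsity in van de Geer and Ortelli [2019].

We will need $\kappa$ to be constant on pixels. This costs little.

**Lemma 2.1** *For bounded $\kappa\in\mathcal K$ put $\omega:=C\|\kappa\|_\infty/m$, with $C$ as in (2). Then $\kappa':=P\kappa/(1+\omega)$ is in $\mathcal K$, and $E_{\kappa'}(u)\le E_\kappa(u)+2\omega\,\mathrm{TV}(u)$ for all $u\in BV$.*

**Proof of Lemma 2.1.** By (2), $|\langle\kappa-P\kappa,u\rangle|=|\langle\kappa,u-Pu\rangle|\le\omega\,\mathrm{TV}(u)$. Hence $(1+\omega)\mathrm{TV}(u)-\langle P\kappa,u\rangle$ lies between $0$ and $E_\kappa(u)+2\omega\,\mathrm{TV}(u)$. Divide by $1+\omega$. $\square$

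## 3 TV regularization of general images

With $C_0\ge1$ a sufficiently large universal constant, define
$$\lambda_0:=C_0\sqrt{L^3/n},\qquad w_\lambda:=\lambda_0^{4/3}\lambda^{-1/3}=C_0^{4/3}L^2\,n^{-2/3}\lambda^{-1/3}.$$

**Theorem 3.1** *There is an event $\mathcal T$, depending only on $\epsilon$ and of probability at least $1-1/n$, on which the following holds. For all $u^0$, all $\lambda\ge\lambda_0$, all $u\in BV$ and all $\kappa\in\mathcal K\cap\mathbb R^n$,*
$$\|\hat f-f^0\|^2\le\|Pu-f^0\|^2+\lambda^2(1+2\|\kappa\|)^2+4\lambda E_\kappa(u)+4w_\lambda\mathrm{TV}(u).$$

The choice $\kappa=0$, $\lambda=\lambda_0$ gives the familiar rate $n^{-1/2}$ up to log-factors. The point of the theorem is the last term, which decreases as $\lambda$ grows.

Its order can be understood as follows. Tilt a piece of level curve of length $\ell$ by an angle $\theta$. This sweeps an area $\theta\ell^2$ and so collects noise of size $\ell\sqrt{\theta/n}$. Euclidean length is strictly convex, so the penalty increases by about $\lambda\theta^2\ell$. The two balance at $\theta\asymp(\lambda\sqrt n)^{-2/3}$, where the gain per unit length is $n^{-2/3}\lambda^{-1/3}$.

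This reasoning fails where the signal itself pays for the bending. We show that, at each scale, all such places fit into few thin boxes. The noise there is absorbed by mock variables, at a cost no larger than the bias term.

For any image there is a canonical choice of $u$ and $\kappa$, which gives a two-sided statement.

**Corollary 3.1** *Let $f_\lambda$ be the estimator computed from the noiseless data $f^0$, and $b_\lambda:=\|f_\lambda-f^0\|$. On $\mathcal T$, for all $u^0\in BV$ and $\lambda\ge\lambda_0$,*
$$\Big|\,\|\hat f-f^0\|-b_\lambda\Big|\le\|\hat f-f_\lambda\|\le\frac{b_\lambda+\lambda}2+\sqrt{2w_\lambda\mathrm{TV}(u^0)} .$$

We now turn to rates. Let $M\ge1$. The images of *bounded variational curvature* are
$$\mathcal S(M):=\{u:\ \mathrm{TV}(u)\le M,\ E_\kappa(u)=0\text{ for some }\kappa\in\mathcal K\text{ with }\|\kappa\|_\infty\le M\}.$$

Let $d_F$ be the signed distance to the boundary of a set $F\subset\Omega$, positive inside. Call $F$ *$M$-regular* if its perimeter is at most $M$, the tube $\{|d_F|<1/M\}$ lies in $\Omega$, and $d_F$ is $C^2$ on this tube with Hessian bounded by $M$. Every set compactly contained in $\Omega$ with $C^2$ boundary is $M$-regular for some $M$. If $F_1,\dots,F_k$ are $M$-regular with disjoint tubes, the field
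$$z=\sum_i\operatorname{sign}(a_i)\,(1-M|d_{F_i}|)_+\nabla d_{F_i}$$
interpolates the normals of $a_0+\sum_i a_i1_{F_i}$. So every such piecewise constant image lies in $\mathcal S(M')$ for some $M'$.

The class $\mathcal C(M)$ of *cartoons* consists of the images $g_0+g_11_F$. Here $F$ is $M$-regular or empty, and $g_0,g_1\in C^2(\bar\Omega)$ have all derivatives of order at most two bounded by $M$.

Below, $M_0$ and $n_0$ are sufficiently large universal constants.

**Theorem 3.2** *Let $M\ge M_0$, $n\ge n_0$ and $\lambda=(L^3/n)^{2/7}$. With the infimum taken over all estimators,*
$$c\,n^{-4/7}\le\inf_{\tilde f}\sup_{u^0\in\mathcal S(M)}\mathbb E\|\tilde f-f^0\|^2\le\sup_{u^0\in\mathcal S(M)}\mathbb E\|\hat f-f^0\|^2\le C_M\Big(\frac{L^3}{n}\Big)^{4/7}.$$

**Theorem 3.3** *For $M\ge1$ and $n\ge n_0$,*
$$\frac{n^{-8/15}}{L^4}\le\inf_{\lambda>0}\ \sup_{u^0\in\mathcal C(M)}\mathbb E\|\hat f-f^0\|^2\le C_M\Big(\frac{L^3}{n}\Big)^{8/15}.$$
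*The upper bound holds for $\lambda=(L^3/n)^{2/5}$.*

The last term of Theorem 3.1 is present even for the simplest non-constant image.

**Theorem 3.4** *Let $u^0(x,y)=y$, $n\ge n_0$ and $n^{-1/2}/8\le\lambda\le n^{-2/5}$. Then*
$$\mathbb E\|\hat f-f^0\|^2\ge L^{-4}\,n^{-2/3}\lambda^{-1/3}.$$

Isotropy is essential. Lemma 6.1 exhibits a piecewise constant image in both classes on which the anisotropic estimator has risk at least $c\,n^{-1/2}$, however it is tuned.

## 4 Mock variables along level curves

### 4.1 The dictionary

A *lattice triangle* is a triangle in $\bar\Omega$ with vertices in $n^{-8}\mathbb Z^2$. A *grid* is the standard tiling of the plane by $a\times b$ rectangles, with $a,b\in[n^{-2},1]$ dyadic, rotated about the origin by a multiple of $\pi/n$. Consider the following sets:

- $\Omega$, the pixels and the lattice triangles;
- the cells of all grids, intersected with $\Omega$;
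- for each lattice triangle $T$ and each grid, the part of $T$ not covered by the cells contained in $T$.

The dictionary $\mathcal D$ consists of the non-zero vectors $P1_A$, with $A$ in this list, normalized to length one. It has at most $n^C$ elements.

For a subspace $V\subset\mathbb R^n$ and $g\in L^1(\Omega)$ define the seminorm
$$N_V(g):=\min\Big\{\sum_{\psi\in\mathcal D}|\beta_\psi|:\ Pg-\sum_{\psi\in\mathcal D}\beta_\psi\psi\in V\Big\}.$$
For $A$ in the list, $N_V(1_A)\le\operatorname{area}(A)^{1/2}$. Expansion in pixels gives $N_V(g)\le m\|g\|_1$. Rounding the vertices of a triangle to the lattice changes it by area at most $Cn^{-8}$. Hence every triangle $T\subset\bar\Omega$ satisfies
$$N_V(1_T)\le\operatorname{area}(T)^{1/2}+Cn^{-4}.\tag{4}$$

An *$(\ell,\theta)$-box* is a rectangle, in any position, with sides $10\ell$ and $10\theta\ell$.

**Lemma 4.1** *Let $1/m\le\rho\le\theta\le1$ and $1/n\le\ell\le1$ be dyadic. For every $(\ell,\theta)$-box $B$ there is a space $V_B$, spanned by at most $C(\theta/\rho)^2$ elements of $\mathcal D$, such that $N_{V_B}(1_T)\le C\rho^{1/2}\ell$ for all triangles $T\subset B\cap\bar\Omega$.*

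**Proof of Lemma 4.1.** Take the grid with $a=\rho\ell/\theta$ and $b=\rho\ell$ whose first axis is closest in direction to the long side of $B$. The $2n^{-8}$-neighbourhood of $B$ lies in a block of $k\times k$ cells, with $k\le C\theta/\rho$. Let $V_B$ be spanned by the dictionary elements of these cells.

Round $T$ to a lattice triangle $\tilde T$. Its boundary meets at most $Ck$ cells. So the part of $\tilde T$ not covered by cells contained in $\tilde T$ has area at most $Ckab\le C\rho\ell^2$, and this part is in the list. The rounding contributes at most $Cmn^{-8}\le C\rho^{1/2}\ell$. $\square$

### 4.2 Thin arcs

An *arc* $I$ is a smooth oriented curve without self-intersections, except that its endpoints may coincide. Write $|I|$ for its length, $c_I$ for the length of its chord, and $\delta(I):=|I|-c_I$. Let $R_I(p)$ be the winding number around $p$ of the loop that follows $I$ and returns along the chord.

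Use orthonormal coordinates $(x_I,y_I)$ in which $I$ runs from $(0,0)$ to $(c_I,0)$. Given $\ell>0$ and a dyadic $\theta\le1$, put
$$B_I:=\{|x_I|\le\ell,\ |y_I|\le\theta\ell\},\qquad d_I:=\max\Big\{\theta,\ \frac{\min(x_I,\,c_I-x_I)}{\ell}\Big\}.$$
The weight $d_I$ is small near the ends of the arc.

**Lemma 4.2** *Suppose $|I|\le\ell$ and $\delta(I)\le\theta^2\ell$. Then $I\subset B_I$, the function $R_I$ vanishes outside $B_I$, and*
$$\int R_I^2\,d_I^{-5/4}\le C\theta\ell^2 .$$
*In particular, $\|R_I\|_1\le C|I|^2$ for every arc.*

**Proof of Lemma 4.2.** Parametrize $I$ by arc length as $(x(\sigma),y(\sigma))$. Then $\int(1-x')=\delta(I)$ and $y'^2\le2(1-x')$. Therefore
$$\sigma-\theta^2\ell\le x(\sigma)\le\sigma,\qquad\int_0^\sigma|y'|\le\theta\sqrt{2\sigma\ell}.$$
Since $y$ starts and ends at zero, $I\subset B_I$. Since $B_I$ is convex, $R_I=0$ outside it.

Fix $r\in[\theta,1]$. Points of $I$ in the half-plane $H:=\{x\le r\ell\}$ have $\sigma\le2r\ell$. Let $A_1(x)$ and $A_2(y)$ count the intersections, within $H$, of the loop with the vertical line at $x$ and with the horizontal line at $y$. Counting crossings along a vertical ray and along a ray to the left gives $R_I^2\le A_1(x)A_2(y)$ almost everywhere in $H$.

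The integrals of $A_1$ and $A_2$ are the horizontal and vertical variations of the loop in $H$. These are at most $3r\ell$ and $2r^{1/2}\theta\ell$. The other end of the arc is treated in the same way, so
$$\int_{\{d_I\le r\}}R_I^2\le12\,r^{3/2}\theta\ell^2 .$$
Multiply by $(2/r)^{5/4}$ and sum over dyadic $r\in[\theta,1]$. For the last claim take $\theta=1$ and $\ell=|I|$, and use that $R_I$ is integer-valued. $\square$

The next lemma is the heart of the argument.

**Lemma 4.3** *Let $\kappa\in L^2(\mathbb R^2)$ have norm at most $\Gamma$. Let $\mathcal I$ be a family of arcs, any two of which meet at most in endpoints, such that for all $I\in\mathcal I$*
$$|I|\le\ell,\qquad\delta(I)\le\theta^2\ell,\qquad\int R_I\,\kappa\ge\theta^2\ell/8 .$$
*Then there is a collection of at most $C\Gamma^2\theta^{-3}$ $(\ell,\theta)$-boxes such that every $I\in\mathcal I$ lies in one of them.*

**Proof of Lemma 4.3.** By Lemma 4.2 and the Cauchy–Schwarz inequality,
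$$\int_{B_I}\kappa^2\,d_I^{5/4}\ge c\,\theta^3,\qquad I\in\mathcal I.\tag{5}$$
Call $I$ and $J$ *close* if $B_I\cap B_J\ne\emptyset$ and their first axes, viewed as lines, make an angle at most $\theta$. Let $\mathcal J\subset\mathcal I$ be a finite family in which no two arcs are close. We claim that at every point $p$
$$\sum_{I\in\mathcal J}1_{B_I}(p)\,d_I(p)^{5/4}\le C.\tag{6}$$

The arcs of $\mathcal J$ with $p\in B_I$ have $\theta$-separated directions, so there are at most $\pi/\theta$ of them. Suppose that two of them, $I$ and $J$, have $d_I(p)>r$ and $d_J(p)>r$ for some $r\ge\theta$. Let $\alpha$ be the angle between their axes.

We show that $r\sin\alpha<3\theta$. At the projection of $p$ on the chord of $I$ we have $|y_J|\le2\theta\ell$. This projection lies more than $r\ell$ from both ends of the chord, and $y_J$ changes at rate $\sin\alpha$ along the chord. If $r\sin\alpha\ge3\theta$, the endpoints of $I$ therefore lie strictly on opposite sides of the strip $\{|y_J|\le\theta\ell\}$, which contains $J$. The same holds with $I$ and $J$ exchanged. Apply the Poincaré–Miranda theorem to $(\sigma,\sigma')\mapsto I(\sigma)-J(\sigma')$ in the coordinates $(y_J,y_I)$. It gives a common point of $I$ and $J$ that is an endpoint of neither, which is excluded.

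Since the directions are $\theta$-separated, it follows that at most $C/r$ arcs of $\mathcal J$ have $p\in B_I$ and $d_I(p)>r$. The sum in (6) is thus at most
$$\frac\pi\theta\,\theta^{5/4}+\sum_{r\in[\theta,1]\text{ dyadic}}\frac Cr\,(2r)^{5/4}\le C .$$

Summing (5) over $\mathcal J$ and using (6) gives $|\mathcal J|\le C\Gamma^2\theta^{-3}$. Choose $\mathcal J$ maximal. Every $I\in\mathcal I$ is then close to some $J\in\mathcal J$, and hence lies in the box $\{|x_J|\le5\ell,\ |y_J|\le5\theta\ell\}$. $\square$

### 4.3 Decomposition of an image

**Theorem 4.1** *Let $\kappa\in\mathcal K$, $u\in BV$, and let $\rho\le1$ be dyadic. There is a space $V$, spanned by at most $C(1+\|\kappa\|^2)\rho^{-3}L$ elements of $\mathcal D$, such that*
$$N_V(u)\le CL\Big(\rho^{1/2}\,\mathrm{TV}(u)+\rho^{-3/2}E_\kappa(u)\Big).$$

The elements spanning $V$ are the mock variables. Unlike in one dimension, they depend on $u$.

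**Proof of Theorem 4.1.** If $\rho<1/m$ then $n\le\rho^{-2}$, and we take $V=\mathbb R^n$. So let $\rho\ge1/m$, and put $\Gamma:=\|\kappa\|$.

*Step 1: smoothing.* There are finitely many candidates for $V$, and each $N_V$ is continuous on $L^1$. The assertion therefore passes to limits along subsequences, and we may assume $u\in C^\infty(\bar\Omega)$.

For the same reason we may mollify the field $z$ belonging to $\kappa$, extended by zero. So we assume that $z$ is smooth on $\mathbb R^2$, that $|z|\le1$, and that $\kappa=-\operatorname{div}z$ has norm at most $\Gamma$ in $L^2(\mathbb R^2)$. The excess is now read as $\int_\Omega(|\nabla u|-z\cdot\nabla u)$, which converges to $E_\kappa(u)$ as the mollification is removed.

*Step 2: level curves.* By Sard's theorem, for almost every $t$ the set $\{u=t\}$ is a finite disjoint union of smooth simple curves $\gamma$, each closed or with both ends on $\partial\Omega$. We use only such levels. Orient the curves with $\{u>t\}$ on the left, and let $\nu=\nabla u/|\nabla u|$. For a sub-arc $I$ put
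$$e(I):=\int_I(1-z\cdot\nu)\ge0 .$$
Green's formula for the loop defining $R_I$, together with $|z|\le1$ on the chord, gives $\int_Iz\cdot\nu\le c_I+\int R_I\kappa$. That is,
$$\delta(I)\le e(I)+\int R_I\,\kappa.\tag{7}$$

For closed $\gamma$ let $H_\gamma:=0$. Otherwise let $H_\gamma$ be the indicator of the part of $\Omega$ to the left of the line through the chord of $\gamma$. Then
$$1_{\{u>t\}}=\text{constant}+\sum_{\gamma\subset\{u=t\}}(R_\gamma+H_\gamma)\quad\text{a.e. in }\Omega,\tag{8}$$
because both sides have the same distributional gradient in $\Omega$. Up to a sign and an additive constant, $H_\gamma$ is one of the following: zero; the indicator of a triangle of diameter at most $|\gamma|$ at a corner of $\Omega$; or, only if $|\gamma|\ge1$, the indicator of a union of two triangles.

*Step 3: bisection.* Cut an arc $I$ into halves $I',I''$ of equal length, and let $T_I$ be the triangle formed by its endpoints and the cut point. Then
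$$R_I=R_{I'}+R_{I''}\pm1_{T_I}\quad\text{a.e.}$$
Starting from $\gamma$, cut every arc that is longer than $1/n$. This writes $R_\gamma$ as a sum of terms $\pm1_{T_I}$ over the arcs that were cut, and of terms $R_I$ over the terminal arcs.

For a cut arc with $|I|\le1$, its *scale* is the dyadic $\ell$ with $\ell/2<|I|\le\ell$. Its *angle* is the smallest dyadic $\theta\in[\rho,1]$ with $\delta(I)\le\theta^2\ell$. By Lemma 4.2, $\operatorname{area}(T_I)\le\theta\ell^2$. Call the arc *bent* if $\theta>\rho$ and $e(I)<\delta(I)/2$.

If the arc is not bent, then either $\theta=\rho$, or $\theta^2\ell<4\delta(I)\le8e(I)$. In the second case $\theta^{1/2}\ell\le\rho^{-3/2}\theta^2\ell\le8\rho^{-3/2}e(I)$. In both cases (4) gives, for any $V$,
$$N_V(1_{T_I})\le C\big(\rho^{1/2}|I|+\rho^{-3/2}e(I)\big).\tag{9}$$
If the arc is bent, (7) gives $\int R_I\kappa\ge\delta(I)/2\ge\theta^2\ell/8$.

*Step 4: the mock variables.* Fix $(\ell,\theta)$, and collect the bent arcs with this scale and angle from all levels $t$. Distinct level curves are disjoint, and arcs of equal scale on one curve belong to the same generation of the bisection. So any two of these arcs meet at most in endpoints. Lemma 4.3 covers them by at most $C\Gamma^2\theta^{-3}$ boxes.

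For each dyadic $\ell\in[1/n,1]$, add the four axis-parallel $(\ell,1)$-boxes centred at the corners of $\Omega$. Those with $\ell=1$ contain $\Omega$. Let $V$ be the sum of the constants and of the spaces $V_B$ of Lemma 4.1 over all these boxes. The number of spanning elements is at most
$$1+C\sum_\ell\Big(\rho^{-2}+\sum_{\theta\ge\rho}\Gamma^2\theta^{-3}(\theta/\rho)^2\Big)\le C(1+\Gamma^2)\rho^{-3}L .$$

*Step 5: summation.* Boxes are convex, so Lemma 4.1 shows that (9) now holds for bent arcs too. There are at most $CL$ scales, and the arcs of a given scale on $\gamma$ do not overlap. The terms covered by (9) therefore add up to at most $CL(\rho^{1/2}|\gamma|+\rho^{-3/2}e(\gamma))$. Three kinds of terms remain.

- There are at most $2|\gamma|$ cut arcs longer than 1. Each has $N_V(1_{T_I})\le C\rho^{1/2}$, by a box containing $\Omega$.
- A terminal arc has $N_V(R_I)\le Cm|I|^2\le C|I|/m\le C\rho^{1/2}|I|$.
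- We have $N_V(H_\gamma)\le C\rho^{1/2}|\gamma|$. This follows from the corner boxes if $|\gamma|>1/n$, and from $N_V(g)\le m\|g\|_1$ otherwise.

By (8), for almost every $t$,
$$N_V(1_{\{u>t\}})\le CL\int_{\{u=t\}}\Big(\rho^{1/2}+\rho^{-3/2}(1-z\cdot\nu)\Big).$$
Since $V$ contains the constants, $N_V(u)\le\int N_V(1_{\{u>t\}})\,dt$. The coarea formula finishes the proof. $\square$

## 5 Proof of Theorem 3.1

### 5.1 The noise

**Lemma 5.1** *There is an event $\mathcal T$ of probability at least $1-1/n$ on which, for all $s\ge1$, all $V$ spanned by at most $s$ elements of $\mathcal D$, and all $h\in\mathbb R^n$,*
$$\langle\epsilon,h\rangle\le C\sqrt{L/n}\,\big(\sqrt s\,\|h\|+N_V(h)\big).$$

**Proof of Lemma 5.1.** The projection of $\epsilon$ on a fixed space of dimension at most $s$ has norm at most $(\sqrt s+\sqrt{2t})/\sqrt n$, with probability at least $1-e^{-t}$. Take $t=s\log(2n|\mathcal D|)$ and a union bound over the spaces and over $s$. This gives an event $\mathcal T$ on which $|\langle\epsilon,v\rangle|\le C\sqrt{sL/n}\,\|v\|$ for every $s$ and every combination $v$ of at most $s$ elements of $\mathcal D$.

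Write $h=v+g$, where $v\in V$ and the coefficients of $g$ have $\ell_1$-norm $b:=N_V(h)$. We use Maurey's sampling argument (Pisier [1981]). Draw $s$ signed dictionary elements independently, with probabilities proportional to the absolute coefficients of $g$, and let $g'$ be $b$ times their average. The mean of $\|g-g'\|^2$ is at most $b^2/s$, so some realization has $\|g-g'\|\le b/\sqrt s$.

Now $v+g'$ combines at most $2s$ elements and has norm at most $\|h\|+b/\sqrt s$. The coefficients of $g-g'$ have $\ell_1$-norm at most $2b$. Apply the defining bound of $\mathcal T$ to $v+g'$, and term by term to $g-g'$. $\square$

**Lemma 5.2** *On $\mathcal T$, for all $\lambda\ge\lambda_0$, $\kappa\in\mathcal K\cap\mathbb R^n$ and $u,v\in BV$, with $h:=P(v-u)$,*
$$\langle\epsilon+\lambda\kappa,h\rangle+\lambda\big(\mathrm{TV}(u)-\mathrm{TV}(v)\big)\le\frac\lambda2(1+\|\kappa\|)\|h\|+2\lambda E_\kappa(u)+2w_\lambda\mathrm{TV}(u).$$

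**Proof of Lemma 5.2.** Let $\rho$ be the smallest dyadic number with $\rho^{3/2}\ge\lambda_0/\lambda$. Then $\rho\le1$, $\lambda_0\rho^{-3/2}\le\lambda$ and $\lambda\rho^2\le4w_\lambda$. Apply Theorem 4.1 to $u$ and to $v$, and apply Lemma 5.1 with the sum of the two spaces. For $C_0$ large enough,
$$\langle\epsilon,h\rangle\le\frac\lambda4\Big[(1+\|\kappa\|)\|h\|+\rho^2\big(\mathrm{TV}(u)+\mathrm{TV}(v)\big)+E_\kappa(u)+E_\kappa(v)\Big].$$
As $\kappa$ is constant on pixels, $\langle\kappa,v-u\rangle=\langle\kappa,h\rangle$. Hence $\mathrm{TV}(v)\le E_\kappa(v)+\mathrm{TV}(u)+\|\kappa\|\|h\|$, and
$$\langle\epsilon,h\rangle\le\frac\lambda4\Big[(1+2\|\kappa\|)\|h\|+2\rho^2\mathrm{TV}(u)+E_\kappa(u)+2E_\kappa(v)\Big].$$
The left side in the lemma equals $\langle\epsilon,h\rangle+\lambda E_\kappa(u)-\lambda E_\kappa(v)$, and the claim follows. $\square$

### 5.2 Completing the proof

**Proof of Theorem 3.1.** Put $h:=\hat f-Pu$. By (3),
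$$\langle\hat f-f^0,h\rangle\le\langle\epsilon,h\rangle+\lambda\big(\mathrm{TV}(u)-\mathrm{TV}(\hat u)\big).\tag{10}$$
Twice the left side equals $\|\hat f-f^0\|^2+\|h\|^2-\|Pu-f^0\|^2$. By Lemma 5.2 with $v=\hat u$, twice the right side is at most
$$\lambda(1+3\|\kappa\|)\|h\|+4\lambda E_\kappa(u)+4w_\lambda\mathrm{TV}(u).$$
Finally, $\lambda(1+3\|\kappa\|)\|h\|\le\|h\|^2+\lambda^2(1+2\|\kappa\|)^2$. $\square$

**Proof of Corollary 3.1.** Let $u$ solve (1) with data $f^0$, so that $Pu=f_\lambda$ and $\mathrm{TV}(u)\le\mathrm{TV}(u^0)$. Put $\kappa:=(f^0-f_\lambda)/\lambda$. The noiseless version of (3) and the homogeneity of TV show that $\kappa\in\mathcal K$ and $E_\kappa(u)=0$.

With $h=\hat f-f_\lambda$ we have $\hat f-f^0=h-\lambda\kappa$. So (10) and Lemma 5.2 give
$$\|h\|^2\le\tfrac12(\lambda+b_\lambda)\|h\|+2w_\lambda\mathrm{TV}(u^0).$$
Solve for $\|h\|$. $\square$

For fixed $\lambda$ these bounds also control the risk. By the Gaussian Poincaré inequality, $\|\hat f-f^0\|$ has variance at most $1/n$. If it is at most a constant $b$ on $\mathcal T$, Chebyshev's inequality bounds its mean by $b+2/\sqrt n$. Therefore
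$$\mathbb E\|\hat f-f^0\|^2\le2b^2+9/n.\tag{11}$$

## 6 TV regularization of images of bounded curvature

**Proof of Theorem 3.2.** For $u^0\in\mathcal S(M)$, Lemma 2.1 gives $\kappa'\in\mathcal K\cap\mathbb R^n$ with $\|\kappa'\|\le M$ and $E_{\kappa'}(u^0)\le CM^2/m$. For $n\ge n_0$ we have $\lambda\ge\lambda_0\ge1/m$. Theorem 3.1 with $u=u^0$, together with (11), bounds the risk by $C_M(\lambda^2+w_\lambda)$. Both terms have order $(L^3/n)^{4/7}$.

For the lower bound, fix a smooth non-zero $\varphi\ge0$ supported in $[1/4,3/4]^2$, with first derivatives bounded by $1/2$. Let $\ell:=n^{-1/7}$ and
$$\varphi_{jk}(x,y):=\ell^2\varphi(x/\ell-j,\ y/\ell^2-k).$$
We use those $(j,k)$ whose $\ell\times\ell^2$ cell lies in the band $[0,1]\times[1/4,3/4]$. There are at least $c\ell^{-3}$ of them. For signs $\omega_{jk}$ put $U:=y+\sum\omega_{jk}\varphi_{jk}$, and let $u_\omega$ be $U$ truncated to $[1/4,3/4]$. Since $1/2\le U_y\le3/2$, the truncation acts exactly outside the band.

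The field $z:=\min(1,4y,4-4y)\,\nabla U/|\nabla U|$ has zero normal component on $\partial\Omega$ and interpolates the normals of $u_\omega$. Moreover
$$\operatorname{div}\frac{\nabla U}{|\nabla U|}=\frac{U_{xx}U_y^2-2U_xU_yU_{xy}+U_{yy}U_x^2}{|\nabla U|^3}.$$
This is bounded by a universal constant, because $U_x,U_{xx},U_{xy},U_{yy}$ are of order at most $\ell,1,\ell^{-1},\ell^{-2}$. Hence $u_\omega\in\mathcal S(M_0)$.

For $n\ge n_0$ we have $\ell^2\ge4/m$. The vectors $P\varphi_{jk}$ then have disjoint supports, and $\|P\varphi_{jk}\|^2\asymp\ell^7=1/n$. Give the signs the uniform prior. The coordinates of $Y$ in these orthogonal directions form independent two-point problems, each with separation and noise level of order $n^{-1/2}$. Each contributes at least $c/n$ to the Bayes risk. The total is at least $c\ell^{-3}/n=c\,n^{-4/7}$. $\square$

We compare this with the anisotropic estimator $\tilde f$, which minimizes $\|Y-f\|^2+2\lambda\sum|f_Q-f_{Q'}|$, the sum being over pixels with a common side.

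**Lemma 6.1** *Fix a set $F$, compactly contained in $\Omega$, whose boundary is smooth and contains a segment of the diagonal $x=y$. Let $u^0=1_F$. For large $n$ and any choice of $\lambda$, possibly data-dependent, $\mathbb E\|\tilde f-f^0\|^2\ge c_F\,n^{-1/2}$ with $c_F>0$.*

**Proof of Lemma 6.1.** Of the order of $m$ diagonal pixels $Q$ have $f^0_Q=1/2$, with two neighbours equal to 0 and two equal to 1. Suppose the error is below $1/4$ at all five of these pixels. Then the penalty is locally constant in $f_Q$, so $\tilde f_Q=Y_Q$. In every case, therefore, the five squared errors add up to at least $\min(1/16,\epsilon_Q^2)$. Each pixel belongs to at most two such groups. Sum over $Q$ and divide by $n$. $\square$

## 7 TV regularization of cartoons

A cartoon need not have an exact interpolating field, since its gradient may vanish and its level curves may run into the edge. An approximate field suffices.

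**Lemma 7.1** *For $u\in\mathcal C(M)$ and $1/m\le\lambda\le1$ there is $\kappa\in\mathcal K\cap\mathbb R^n$ with*
$$\lambda^2(1+2\|\kappa\|)^2+4\lambda E_\kappa(u)\le C_M\lambda^{4/3}.$$

**Proof of Lemma 7.1.** Let $s:=\lambda^{1/3}/M$. For scalars or vectors $p$ put $\operatorname{sg}(p):=p/\max(|p|,s)$. Let $\chi:=\min\{1,\operatorname{dist}(\cdot,\partial F\cup\partial\Omega)/s\}$, and define
$$z:=\chi\,\operatorname{sg}(\nabla u)+(1-|d_F|/s)_+\operatorname{sg}(g_1)\,\nabla d_F .$$
Here $\nabla u$ is the classical gradient off $\partial F$, and the second term is omitted if $F$ is empty. Then $|z|\le1$, $z$ vanishes on $\partial\Omega$, and $z$ is Lipschitz with constant $C_M/s$.

Where $\chi=1$ we have $|\nabla u|-z\cdot\nabla u\le s$. The set $\{\chi<1\}$ has area at most $C_Ms$. On $\partial F$ the excess has density $|g_1|-g_1\operatorname{sg}(g_1)\le s$. So $-\operatorname{div}z$ is bounded by $C_M/s$ and gives excess at most $C_Ms$.

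Lemma 2.1 adds at most $C_M/(ms)\le C_M\lambda^{2/3}$ to the excess. The total is at most $C_M(\lambda^2/s^2+\lambda s+\lambda^{5/3})\le C_M\lambda^{4/3}$. $\square$

**Proof of Theorem 3.3.** Let $\lambda=(L^3/n)^{2/5}$. By Theorem 3.1, Lemma 7.1 and (11), the risk is at most $C_M(\lambda^{4/3}+w_\lambda)$. Both terms have order $(L^3/n)^{8/15}$.

For the lower bound we distinguish three ranges of $\lambda$.

*The range $\lambda\le1/(8m)$.* Apply (3) with $u=\hat u\pm1_Q$ for a pixel $Q$. This gives $|Y_Q-\hat f_Q|\le4\lambda m\le1/2$. So the risk is at least $\mathbb E(|\epsilon_1|-1/2)_+^2$, a positive constant.

*The range $1/(8m)\le\lambda\le n^{-2/5}$.* The image $u^0=y$ is in $\mathcal C(1)$, and Theorem 3.4 gives risk at least $L^{-4}n^{-8/15}$.

*The range $\lambda\ge n^{-2/5}$.* Let $s=1/(\pi k)$, with $k$ the least positive integer such that $s^3\le n^{-2/5}/4$. Take $u^0:=s^2\cos(x/s)$, which is in $\mathcal C(1)$ and has mean zero. The field $(-\sin(x/s),0)$ shows that $u^0/s^3\in\mathcal K$. By Lemma 2.1, $f^0\in(\lambda/2)\mathcal K$ for $n\ge n_0$.

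Now apply Theorem 4.1 with $\kappa=0$ and $\rho=1$ to $u-\bar u$, followed by Lemma 5.1 and (2). On $\mathcal T$ this gives, for all $u\in BV$,
$$\langle\epsilon-\bar\epsilon,u\rangle\le C\sqrt{L^3/n}\;\mathrm{TV}(u)\le(\lambda/2)\,\mathrm{TV}(u).$$
Thus $Y-\bar Y\in\lambda\mathcal K$, and by (3) the estimator is the constant $\bar Y$. Its error is at least $\|f^0\|\ge s^2/2$. So the risk is at least $c\,n^{-8/15}$. $\square$

## 8 Conclusion

Isotropic TV regularization has no built-in notion of direction, but the strict convexity of Euclidean length supplies one. Noise can tilt a level curve only by a small angle, so the estimator in effect averages over long thin regions that follow the curve. Interpolating fields turn this into a bound for every image. The rate $n^{-8/15}$ for cartoons shows both the gain over wavelets and the anisotropic penalty, and the remaining distance to methods designed for edges.

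Some questions remain open. The log-factors in our upper and lower bounds differ. The exponent $4/7$ is optimal over $\mathcal S(M)$, but for an individual piecewise constant image we prove only the upper bound. The results do not cover finite difference versions of the isotropic penalty. Finally, Lemma 4.3 relies on the crossing of planar curves, so higher dimensions need another argument.

## 9 Proof of Theorem 3.4

The argument is in the spirit of Imry and Ma [1975]. If the estimator were very accurate, we could shift its level curves in blocks so as to profit from the coarse part of the noise, while keeping almost all of the gain from the fine part. This would contradict optimality.

Put $W:=n^{-2/3}\lambda^{-1/3}$ and $r^2:=\mathbb E\|\hat f-f^0\|^2$. Suppose that $r\le\sqrt W/L^2$. Note that $\mathrm{TV}(u^0)=1$, and define
$$G(u):=\langle\epsilon,u-u^0\rangle-\lambda(\mathrm{TV}(u)-1),\qquad\bar G:=\mathbb E\,G(\hat u).$$
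Inequality (3) says that for all $u\in BV$
$$G(u)-G(\hat u)\le\langle\hat f-f^0,Pu-\hat f\rangle\le\|\hat f-f^0\|\,\|Pu-f^0\|.\tag{12}$$

### 9.1 The gain of the estimator

Taking $u=u^0$ in (12) gives $G(\hat u)\ge0$. Hence
$$\mathrm{TV}(\hat u)\le1+\|\epsilon\|\,\|\hat f-f^0\|/\lambda.\tag{13}$$
For $u=2\hat u-u^0$ we have $G(u)\ge2G(\hat u)-2\lambda$. So the first inequality in (12) gives
$$G(\hat u)\le\|\hat f-f^0\|^2+2\lambda.\tag{14}$$

If $\lambda\le\lambda_0$, then $\lambda\le w_\lambda$ and we use (14) throughout. If $\lambda>\lambda_0$, we use (14) off $\mathcal T$. On $\mathcal T$, Lemmas 5.2 and 7.1 give $G(\hat u)\le\|\hat f-f^0\|^2+C\lambda^{4/3}+2w_\lambda$. Since $\lambda\le n^{-2/5}$, both $\lambda^{4/3}$ and $\lambda/n$ are at most $W$. In either case
$$0\le\bar G\le CL^2W.\tag{15}$$

### 9.2 A competitor

Let
$$A:=\sqrt W,\qquad\ell:=L^3\sqrt\lambda,\qquad\tau:=L^{-4}.$$
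For $n\ge n_0$ all three are at most $1/8$, and both $A$ and $\tau\ell$ are at least $4/m$.

Let $\alpha$ be the trapezoidal function that vanishes outside $[\tau/2,1-\tau/2]$ and equals 1 on $[\tau,1-\tau]$. Fix a smooth non-zero $\beta\ge0$, supported in $[1/4,3/4]$, with $|\beta'|\le1/2$. Draw a shift $a$ uniformly from $[0,\ell)$, independently of $\epsilon$. For the $\ell\times A$ cells that lie in $\bar\Omega$ define
$$\varphi_{jk}(x,y):=A\,\alpha\Big(\frac{x-a}\ell-j\Big)\,\beta\Big(\frac yA-k\Big).$$
There are of the order of $1/(A\ell)$ such cells. The vectors $P\varphi_{jk}$ have disjoint supports and norms of order $A\sqrt{A\ell}$. Let $e_{jk}$ be these vectors normalized to length one.

Given $a$, the variables $\xi_{jk}:=\sqrt n\langle\epsilon,e_{jk}\rangle$ are independent standard Gaussians. With independent copies $\xi'_{jk}$ put
$$\epsilon':=\epsilon+n^{-1/2}\sum(\xi'_{jk}-\xi_{jk})e_{jk},\qquad g:=\sum\operatorname{sign}(\xi_{jk})\,\varphi_{jk}.$$
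Then $\epsilon'$ has the law of $\epsilon$ and is independent of $(a,\xi)$. Given $(\epsilon',a)$, the law of $g$ is symmetric. Write $\Delta:=\sqrt{A/(\ell n)}=L^{-3/2}W$. Then
$$\mathbb E\langle\epsilon-\epsilon',g\rangle=\mathbb E\sum\frac{|\xi_{jk}|\,\|P\varphi_{jk}\|}{\sqrt n}\ge c\Delta,\qquad\big(\mathbb E\|\epsilon-\epsilon'\|_\infty^4\big)^{1/4}\le C\sqrt L\,\frac\Delta A.\tag{16}$$

Let $\hat u'$ solve (1) with data $f^0+\epsilon'$. Choose a smooth $v$ with $Pv=P\hat u'$ and $\mathrm{TV}(v)\le\mathrm{TV}(\hat u')+\iota$. This is possible for every $\iota\in(0,1]$, by smooth approximation and a finite-dimensional correction. We let $\iota\to0$ at the end and omit it from the notation. All averages below are first taken with $\epsilon'$ fixed, and the resulting bounds depend on $v$ only through $P\hat u'$ and $\mathrm{TV}(\hat u')$.

Put $h:=v-u^0$. Then $\mathbb E\|Ph\|^2=r^2$, and by (2) and (13)
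$$\|h-Ph\|_1\le\frac Cm\Big(1+\frac{\|\epsilon'\|\,\|Ph\|}\lambda\Big).\tag{17}$$

Let $\psi(x)$ be the square of the piecewise linear function that equals 1 within distance $\tau\ell$ of $a+\ell\mathbb Z$ and 0 beyond distance $2\tau\ell$. For each $x$, averaging over $a$ gives
$$\bar\tau:=\mathbb E\psi\le4\tau,\qquad\mathbb E|\psi'|=2/\ell,\qquad\mathbb E(\psi'^2/\psi)\le8/(\tau\ell^2),$$
where $0/0:=0$. The competitor $u$ is defined by
$$u_1:=u^0+(1-\psi)h,\qquad\zeta:=P\big((1-\psi)(h-Ph)\big),\qquad u:=u_1+g(x,u_1)-\zeta .$$
It satisfies
$$Pu-f^0=P\big((1-\psi)Ph+g(x,u_1)\big),\qquad\text{so}\quad\|Pu-f^0\|\le\|Ph\|+A.\tag{18}$$

### 9.3 The comparison

We first bound the total variation of $u$. We have $\nabla u_1=(1-\psi)\nabla v+(-\psi'h,\ \psi)$, and therefore
$$|\nabla u_1|\le(1-\psi)|\nabla v|+\psi+\frac{\psi'^2}{2\psi}(Ph)^2+|\psi'|\,|h-Ph|.$$
Next, $|\partial_2g|\le1/2$, and $\partial_1g$ vanishes outside the vertical strips where $\psi=1$. In those strips $u_1=y$. Hence
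$$\big|\nabla\big(u_1+g(x,u_1)\big)\big|\le\big(1+\part_2g(x,u_1)\big)|\nabla u_1|+\big(\partial_1g(x,y)\big)^2 .$$
The term containing $\partial_2g$ has mean zero by symmetry, and $\int(\partial_1g)^2\le CA^2/(\tau\ell^2)$.

On a pixel $Q$, the integral of $|\zeta|$ is at most $\int_Q|h-Ph|$ times the oscillation of $\psi$ on $Q$. That oscillation has mean at most $2/(m\ell)$. Also $\mathrm{TV}(\zeta)\le4m\|\zeta\|_1$. Collecting these bounds and using (17),
$$\lambda\,\mathbb E(\mathrm{TV}(u)-1)\le(1-\bar\tau)\,\lambda\,\mathbb E(\mathrm{TV}(\hat u)-1)+\frac{C\lambda(A^2+r^2)}{\tau\ell^2}+\frac{C(\lambda+r)}{m\ell}.\tag{19}$$

We turn to the noise. By (18),
$$\begin{aligned}\langle\epsilon,u-u^0\rangle={}&\langle\epsilon',(1-\psi)Ph\rangle+\langle\epsilon',g(x,u_1)\rangle+\langle\epsilon-\epsilon',g\rangle\\&+\big\langle\epsilon-\epsilon',\ (1-\psi)Ph+g(x,u_1)-g(x,y)\big\rangle .\end{aligned}$$
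The first term has mean $(1-\bar\tau)\mathbb E\langle\epsilon,\hat u-u^0\rangle$. The second has mean zero. The third has mean at least $c\Delta$. The fourth is at most $2\|\epsilon-\epsilon'\|_\infty\|h\|_1$ in absolute value. By (16), (17), Hölder's inequality and $\lambda m\ge1/8$, this bound has mean at most $C\sqrt L\,\Delta\,(r+1/m)/A$.

On the other hand, (12) and (18) give $\mathbb E\,G(u)\le\bar G+r(r+A)$. Combining this with (19) we obtain
$$c\Delta\le4\tau\bar G+r(r+A)+C\sqrt L\,\Delta\,\frac{r+1/m}A+\frac{C\lambda(A^2+r^2)}{\tau\ell^2}+\frac{C(\lambda+r)}{m\ell}.$$
Each term on the right is at most $CW/L^2$:

- the first by (15);
- the second because $r\le A/L^2$;
- the third because in addition $mA\ge n^{7/30}$;
- the fourth because $\tau\ell^2=L^2\lambda$;
- the fifth because $\sqrt\lambda/m\le W$ and $1/(n\lambda)\le CW$ in the given range of $\lambda$.

Since $\Delta=W/L^{3/2}$, this is impossible for $n\ge n_0$. Hence $r^2>W/L^4$. $\square$
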